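# Pivotal Fixed-$b$ Asymptotics for Unbalanced Panel Models with Two-Way Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Vogelsang (2024) obtain the fixed-$b$ limit of the two-way cluster robust variance estimator of Chiang, Hansen and Sasaki (2024). Their theorem requires a balanced panel, i.i.d. idiosyncratic components and proportional sample sizes $N$ and $T$, and the resulting tests are not pivotal. We first extend the theorem to unbalanced panels with dependent idiosyncratic components and any relative growth of $N$ and $T$. We then construct a positive semi-definite variance estimator whose Wald statistic has the pivotal limit of Kiefer and Vogelsang (2005). Under stronger moment and dependence conditions, the error in rejection probability of this test is $O(\min(N,T)^{-1+\epsilon})$. The bound covers unbalanced panels of every shape and allows discrete data. The exponent one cannot be increased for this test, and no nonrandomized test that is invariant to relabeling the units attains an exponent above one half uniformly over the same models and over conventional levels.

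## 1. Introduction

Observations in a panel are usually correlated within units and within periods, and shocks common to all units tend to persist. A test that overlooks any of these features can reject a true null hypothesis far too often.

The standard description of this dependence is the component structure $y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$. The estimator of Arellano (1987) accounts for the unit component $\alpha_i$, and that of Driscoll and Kraay (1998) for the time component $\gamma_t$. Cameron et al. (2011) account for both when $\gamma_t$ is serially independent. Chiang et al. (2024) allow serial correlation in $\gamma_t$ by using a Bartlett kernel with bandwidth $M$ (the CHS estimator, hereafter).

Chen and Vogelsang (2024, Theorems 1 and 2) derive the limit of the CHS estimator when $b=M/T$ is held fixed. They close with three open problems:

1. to find a variance estimator with a pivotal fixed-$b$ limit;
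2. to allow dependence in the idiosyncratic component;
3. to treat unbalanced panels, where even randomly missing cells are not covered.

The first problem matters because their critical values depend on a long-run variance. Estimating it brings back the small-bandwidth approximation that fixed-$b$ theory is meant to avoid.

Other recent work concentrates on degenerate components, following Menzel (2021). Davezies et al. (2025) give analytic tests under independent effects. Hounyo and Lin (2026) give uniformly valid bootstraps for balanced panels with spatially and serially dependent effects. Miao (2026) studies subsampling, and the preprint arXiv:2612.46281 studies empirical processes with serially dependent idiosyncratic shocks. These are not fixed-$b$ results. For a single time series, Rho and Vogelsang (2019) develop fixed-$b$ theory with missing data, and Casini (2024) studies the accuracy lost when a fixed-$b$ limit is not pivotal. Errors of order $1/T$, up to a logarithm, were obtained in Gaussian location models by Jansson (2004), Sun et al. (2008) and Zhang and Shao (2013). Gonçalves and Vogelsang (2011) give a slower rate without Gaussianity. We know of no error bound for a fixed-$b$ test under two-way clustering.

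This paper solves the three problems when the missing pattern is exogenous. Theorem 1 gives the limit of the CHS estimator in unbalanced panels. It contains the theorems of Chen and Vogelsang and asks only that the idiosyncratic covariances be summable.

Theorem 2 gives a pivotal limit. We fill in the missing scores by an additive fit, add the partial sums over units to the partial sums over periods, and apply the Bartlett formula once to the result. A sum of independent Brownian bridges is a Brownian bridge, so the nuisance parameters cancel.

A pivotal limit is of little use unless it is also accurate. Theorem 3 shows that the error in rejection probability is $O(\min(N,T)^{-1+\epsilon})$. It needs neither Gaussianity nor Cramér's condition, and the unit and time components may each have a singular variance. Theorem 4 gives lower bounds.

Several ingredients are borrowed. Pairing two samples to remove a variance ratio is Scheffé's (1943) device for the Behrens–Fisher problem. Filling a two-way table by an additive fit goes back to Yates (1933), and our connectivity measure is related to that of Jochmans and Weidner (2019). The proof of Theorem 3 uses the symmetrization of Götze (1979) and Bentkus and Götze (1996), conditioning on blocks of innovations as in Jirak (2016), and expansions by Stein's method as in Barbour (1986) and Rinott and Rotar (2003).

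Section 2 defines the estimators, Section 3 gives their limits, and Section 4 studies the test. Section 5 concludes. Proofs are in the Appendix.

## 2. Variance Estimators for Unbalanced Panels

The model is
$$y_{it}=x_{it}'\beta+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $x_{it}$ is $k\times1$. Let $d_{it}=1$ if cell $(i,t)$ is observed and $d_{it}=0$ otherwise. The pattern is nonrandom. A random pattern independent of the data is handled by conditioning. Write
$$v_{it}:=x_{it}u_{it},\qquad Q_{it}:=x_{it}x_{it}',\qquad n:=\frac{NT}{N+T}.$$
The effective sample size $n$ lies between $\min(N,T)/2$ and $\min(N,T)$.

Let $\hat\beta$ be pooled least squares (POLS) on the observed cells. Put $\hat Q:=(NT)^{-1}\sum_{i,t}d_{it}Q_{it}$ and $\hat v_{it}:=d_{it}x_{it}(y_{it}-x_{it}'\hat\beta)$. Let $K(x):=\max(1-|x|,0)$ and $K_{ts}:=K((t-s)/M)$. The CHS estimator is $\hat Q^{-1}\hat\Omega_{\rm CHS}\hat Q^{-1}$, where $\hat\Omega_{\rm CHS}:=\hat\Omega_{\rm A}+\hat\Omega_{\rm DK}-\hat\Omega_{\rm NW}$ and
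$$\hat\Omega_{\rm A}:=\sum_{i,t,s}\frac{\hat v_{it}\hat v_{is}'}{(NT)^2},\quad
\hat\Omega_{\rm DK}:=\sum_{i,j,t,s}\frac{K_{ts}\hat v_{it}\hat v_{js}'}{(NT)^2},\quad
\hat\Omega_{\rm NW}:=\sum_{i,t,s}\frac{K_{ts}\hat v_{it}\hat v_{is}'}{(NT)^2}.$$

For $b\in(0,1]$ and a square integrable vector function $f$ on $[0,1]$, extended by zero, define
$$P(b,f):=\frac1b\int_{\mathbb R}[f(r)-f(r-b)][f(r)-f(r-b)]'\,dr.\tag{2.1}$$
Expanding the product gives the functional $P$ of Chen and Vogelsang (2024). If $f(r)=\sum_jz_j1\{r_j\le r\}$ with $r_j\in[0,1]$ and $\sum_jz_j=0$, then
$$P(b,f)=\sum_{j,l}K\big((r_j-r_l)/b\big)z_jz_l'.\tag{2.2}$$

The new estimator, labeled PV for pivotal, is built in two steps. Call an array *additive* if it has the form $f_{it}=f^1_i+f^2_t$, and measure the connectivity of the pattern by
$$\lambda:=\min_{f\ne0\text{ additive}}\frac{\sum_{i,t}d_{it}f_{it}^2}{\sum_{i,t}f_{it}^2}.$$
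Given an array $z$, regress it on unit and period dummies over the observed cells. Let $\mathsf F[z]_{it}$ denote the fitted values on all $NT$ cells, which are unique when $\lambda>0$. The first step sets
$$\hat Q_{\rm PV}:=\frac1{NT}\sum_{i,t}\mathsf F[xx']_{it},\qquad
\hat\beta_{\rm PV}:=\hat Q_{\rm PV}^{-1}\frac1{NT}\sum_{i,t}\mathsf F[xy]_{it}.$$
The fitted scores $\tilde v:=\mathsf F[x(y-x'\hat\beta_{\rm PV})]$ sum to zero. The second step sets
$$\hat S_{\rm PV}(r):=\frac1{NT}\Big(\sum_{i\le rN}\sum_{t=1}^T\tilde v_{it}+\sum_{i=1}^N\sum_{t\le rT}\tilde v_{it}\Big),\qquad
\hat\Omega_{\rm PV}:=P(b,\hat S_{\rm PV}).\tag{2.3}$$

By (2.2), $\hat\Omega_{\rm PV}$ is the Bartlett estimator for one list of $N+T$ vectors: the unit totals placed at $i/N$ and the period totals placed at $t/T$. It is positive semi-definite. In a balanced panel the fit preserves these totals, so the first step can be skipped and $\hat\beta_{\rm PV}$ is POLS.

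## 3. Fixed-$b$ Asymptotic Results

Let $Q$ be positive definite and put $\zeta_{it}:=(v_{it}',\operatorname{vec}(Q_{it}-Q)')'$. For a standard Wiener process $W$, write $\widetilde W(r):=W(r)-rW(1)$.

**Assumption 1.** *We have $\zeta_{it}=\zeta^a_i+\zeta^g_t+\zeta^e_{it}$, where the three terms have mean zero. Their first $k$ coordinates are denoted by $a_i$, $g_t$ and $e_{it}$.*

*(i) The sums $\sum_j\|\mathrm E\zeta^a_i\zeta^{a\prime}_j\|$, $\sum_s\|\mathrm E\zeta^g_t\zeta^{g\prime}_s\|$ and $\sum_{j,s}\|\mathrm E\zeta^e_{it}\zeta^{e\prime}_{js}\|$ are uniformly bounded.*

*(ii) The finite-dimensional distributions of $\big(N^{-1/2}\sum_{i\le rN}a_i,\ T^{-1/2}\sum_{t\le rT}g_t\big)$ converge to those of $(\Lambda_aW_a(r),\Lambda_gW_g(r))$, where $W_a$ and $W_g$ are independent $k$-dimensional standard Wiener processes.*

*(iii) $\{a_i\}$ is strictly stationary and ergodic, with $\Gamma_a:=\mathrm Ea_ia_i'$.*

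*(iv) $N,T\to\infty$ and $n/N\to\vartheta\in[0,1]$.*

The idiosyncratic term may be correlated over time and across units. Part (iv) allows $N/T\to0$ and $N/T\to\infty$.

Assumption 3 of Chen and Vogelsang (2024) implies Assumption 1, as do their conditions for the mean model. To see this, take $\zeta_i^a=\mathrm E(\zeta_{it}|\alpha_i)$ and $\zeta^g_t=\mathrm E(\zeta_{it}|\gamma_t)$. Their conditions give $\zeta_{it}$ four moments and give mixing coefficients with $\sum_\ell\alpha_\gamma(\ell)^{1/2}<\infty$. The $\zeta^e_{it}$ are uncorrelated across units, and given $\alpha_i$ they are centered and mixing in $t$. The covariance inequality $|\mathrm{Cov}(U,V)|\le8\alpha^{1/2}\|U\|_4\|V\|_4$ then yields (i). The same moment and mixing conditions give the invariance principle for $g_t$ (Oodaira and Yoshihara, 1972). The $a_i$ are i.i.d. and independent of $\{g_t\}$, so (ii) and (iii) hold with $\Gamma_a=\Lambda_a\Lambda_a'$.

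### 3.1 The CHS Variance Estimator

The limit of the CHS estimator depends on where the observations lie. Let $D_{NT}(u,r):=d_{\lceil uN\rceil,\lceil rT\rceil}$.

**Assumption 2.** *There is a function $D:[0,1]^2\to[0,1]$ with $\iint D>0$ such that the integral operator on $L^2[0,1]$ with kernel $D_{NT}-D$ tends to zero in operator norm.*

Convergence in $L^2$ is sufficient, which covers staggered entry and exit. The assumption also holds in probability, with $D\equiv\pi_0$, when cells are observed independently with probability $\pi_0$. Indeed, the matrix $A=(d_{it}-\pi_0)$ has $\mathrm E\operatorname{tr}(AA')^2=O(N^2T+NT^2)$.

Define $\pi(r):=\int_0^1\int_0^rD(u,s)\,ds\,du$ and
$$G(r):=\sqrt\vartheta\,\Lambda_a\int_0^1\Big[\int_0^rD(u,s)ds\Big]dW_a(u)+\sqrt{1-\vartheta}\,\Lambda_g\int_0^r\Big[\int_0^1D(u,s)du\Big]dW_g(s).$$
Let $\widetilde G(r):=G(r)-\pi(r)G(1)/\pi(1)$, and put
$$h_{\rm A}:=\iiint D(u,r)D(u,s)\,du\,dr\,ds,\qquad h_{\rm NW}:=\iiint K\Big(\frac{r-s}b\Big)D(u,r)D(u,s)\,du\,dr\,ds.$$

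**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $M=[bT]$. Then $\hat Q\to_p\pi(1)Q$, $n\hat\Omega_{\rm A}\to_p\vartheta h_{\rm A}\Gamma_a$ and $n\hat\Omega_{\rm NW}\to_p\vartheta h_{\rm NW}\Gamma_a$. Moreover, jointly,*
$$\sqrt n(\hat\beta-\beta)\Rightarrow[\pi(1)Q]^{-1}G(1),\qquad
n\hat\Omega_{\rm CHS}\Rightarrow\vartheta(h_{\rm A}-h_{\rm NW})\Gamma_a+P(b,\widetilde G).$$

If $D\equiv1$ and $N/T\to c$, then $\vartheta=1/(1+c)$ and $h_{\rm A}-h_{\rm NW}=1-b+b^2/3$. This is the result of Chen and Vogelsang. Any constant $D$ cancels from the sandwich formula, so their limit remains correct when cells are missing independently with a common probability.

Other patterns change the limit. When $\vartheta\Lambda_a\ne0$, the unit component drops out of $\widetilde G$ if and only if $D(u,r)$ is the product of a function of $u$ and a function of $r$. Under staggered entry, therefore, unit effects enter the Driscoll–Kraay term.

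### 3.2 The Pivotal Variance Estimator

The PV estimator does not need the pattern to converge.

**Theorem 2.** *Suppose Assumption 1 holds and $\lambda(N+T)\to\infty$. Let $\Sigma:=\vartheta\Lambda_a\Lambda_a'+(1-\vartheta)\Lambda_g\Lambda_g'$, and let $W_k$ be a $k$-dimensional standard Wiener process. Then $\hat Q_{\rm PV}\to_pQ$ and, jointly,*
$$\sqrt n(\hat\beta_{\rm PV}-\beta)\Rightarrow Q^{-1}\Sigma^{1/2}W_k(1),\qquad
n\hat\Omega_{\rm PV}\Rightarrow\Sigma^{1/2}P(b,\widetilde W_k)\Sigma^{1/2}.$$

One matrix, $\Sigma$, scales both limits. The limit of $\hat\beta_{\rm PV}$ is the one POLS would have with no missing cells. By Jensen's inequality, its variance is no larger than that of POLS in Theorem 1.

Two examples illustrate the condition on $\lambda$. First, suppose a fraction $\pi_0$ of the units is fully observed and every unit has at least $\pi_0T$ observations. Normalize an additive array by $\sum_tf_t^2=0$, and let $s:=\sum d_{it}f_{it}^2$. The complete units give $\pi_0N\sum_t(f^2_t)^2\le s$. Summing $(f^1_i)^2\le2f_{it}^2+2(f^2_t)^2$ over observed cells gives $\pi_0T\sum_i(f^1_i)^2\le4s/\pi_0$. Hence $\lambda\ge\pi_0^2/5$.

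Second, suppose cells are observed independently with probability $\pi_0$. Then $\lambda$ is the least eigenvalue of a sum, with mean $\pi_0I$, of independent positive semi-definite matrices of order $N+T-1$ and norm at most $1/n$. The matrix Chernoff bound (Tropp, 2012) gives $\Pr(\lambda\le\pi_0/2)\le(N+T)e^{-\pi_0n/8}$. The observed fraction may thus tend to zero, provided $\pi_0n/\log(N+T)\to\infty$.

## 4. Inference

Consider $\mathrm H_0:R\beta=r_0$, where $R$ is $q\times k$ of rank $q$, and define
$$W_{\rm PV}:=(R\hat\beta_{\rm PV}-r_0)'\big(R\hat Q_{\rm PV}^{-1}\hat\Omega_{\rm PV}\hat Q_{\rm PV}^{-1}R'\big)^{-1}(R\hat\beta_{\rm PV}-r_0).$$
The statistic may be given any value when an inverse does not exist. Suppose $RQ^{-1}\Sigma Q^{-1}R'$ is nonsingular. Then $RQ^{-1}\Sigma^{1/2}W_k$ is a nonsingular linear transformation of a $q$-dimensional standard Wiener process, and Theorem 2 gives, under $\mathrm H_0$,
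$$W_{\rm PV}\Rightarrow W^\infty:=W_q(1)'P(b,\widetilde W_q)^{-1}W_q(1).\tag{4.1}$$
This is the distribution of Kiefer and Vogelsang (2005). It depends only on $b$ and $q$, so existing critical values apply.

### 4.1 The Error in Rejection Probability

To bound the error in (4.1), we use a component structure in which all three components may be dependent. The assumption is indexed by constants $p\ge2$ and $C\ge1$.

**Assumption 3.** *(i) For a measurable $f$ and mutually independent i.i.d. families $\alpha$, $\eta$ and $\varepsilon$,*
$$(x_{it},u_{it})=f\big((\alpha_{i+j})_{j\in\mathbb Z},(\eta_{t+s})_{s\in\mathbb Z},(\varepsilon_{i+j,t+s})_{j,s\in\mathbb Z}\big).$$

*(ii) $\mathrm Ev_{it}=0$, and $Q=\mathrm EQ_{it}$ has eigenvalues in $[1/C,C]$.*

*(iii) $\|\zeta_{it}\|_p\le C$ and $\|\zeta_{it}-\mathrm E(\zeta_{it}|\mathcal F^m_{it})\|_p\le Cm^{-p}$ for $m\ge1$, where $\mathcal F^m_{it}$ is generated by the arguments of $f$ with $|j|,|s|\le m$.*

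*(iv) Let $\Sigma_a$ and $\Sigma_g$ be the long-run variances of $a_i=\mathrm E(v_{it}|\alpha)$ and $g_t=\mathrm E(v_{it}|\eta)$. The least eigenvalue of $(n/N)\Sigma_a+(n/T)\Sigma_g$ is at least $1/C$.*

*(v) $\lambda\ge1/C$.*

Part (iii) is near-epoch dependence. Stable autoregressions driven by $\alpha_i+\eta_t+\varepsilon_{it}$ satisfy it when the innovations have enough moments. The usual case of exchangeable units arises when $f$ uses only $j=0$. When $N$ and $T$ are proportional, part (iv) is weaker than requiring $\Sigma_a$ or $\Sigma_g$ to be nonsingular.

**Theorem 3.** *Fix $b\in(0,1]$, $R$ and $\epsilon>0$. There is a finite $p$ with the following property. For every $C$ there is a $C'$ such that*
$$\sup_{x\ge1/C}\big|\Pr(W_{\rm PV}\le x)-\Pr(W^\infty\le x)\big|\le C'\min(N,T)^{-1+\epsilon}$$
*for all sample sizes, patterns and distributions satisfying Assumption 3 and $\mathrm H_0$.*

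Since the critical value involves no estimated parameter, this bound applies to the test as it is carried out in practice.

### 4.2 Lower Bounds

**Theorem 4.** *Consider a balanced panel with $N=T$, $x_{it}=1$ and $\mathrm H_0:\beta=0$. There is a $c>0$ such that the following hold for all large $N$.*

*(a) Let $y_{it}=\eta_t+\sigma\varepsilon_{it}$ with standard normal components. For at least one $\sigma\in\{0,1\}$,*
$$\sup_{1\le x\le2}|\Pr(W_{\rm PV}\le x)-\Pr(W^\infty\le x)|\ge c/N.$$

*(b) Let $y_{it}=\alpha_i$, equal to $\pm1$ with equal probabilities. If a $p$-value $\hat p$ is a function of the data that is invariant to permutations of the units, then*
$$\sup_{0.01\le\varrho\le0.1}|\Pr(\hat p\le\varrho)-\varrho|\ge c/\sqrt N.$$

Both examples satisfy Assumption 3 for every $p$. Part (a) shows that the exponent one in Theorem 3 cannot be increased. Part (b) applies to the CHS test and to both bias-corrected tests of Chen and Vogelsang, with normal or exactly computed plug-in critical values. In the same example, the PV test has error $O(N^{-1+\epsilon})$.

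## 5. Conclusion

### 5.1 Summary

The fixed-$b$ limit of the CHS estimator extends to dependent idiosyncratic components, arbitrary panel shapes and unbalanced patterns. In general it depends on the pattern and on two variance matrices. The PV statistic is free of all three, and its null distribution is approximated with an error of nearly $1/\min(N,T)$.

### 5.2 Further Discussion

The PV test has costs. It depends on the order of the units, which must be chosen without reference to the outcomes. Theorem 4(b) shows that a nonrandomized test with this accuracy cannot avoid such dependence. The test also has the local power of a time series fixed-$b$ test even when unit effects dominate.

Our results on tests require clustering to be present. With balanced i.i.d. Gaussian data and $N=T$, the proof of Theorem 4(a) shows that the statistic is halved, so the test is conservative. We do not treat the degenerate non-Gaussian regimes or endogenous attrition.

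Theorem 3 loses a factor $\min(N,T)^\epsilon$, its moment order $p$ is not explicit, and its dependence condition is not implied by strong mixing. We report no simulations, so accuracy at small sample sizes remains to be studied.

## References

Arellano, M., 1987. Computing robust standard errors for within-groups estimators. *Oxford Bulletin of Economics and Statistics* 49.

arXiv:2612.46281. Empirical processes for two-way clustered panels with serial dependence: A stochastic dominance application. Preprint.

Barbour, A.D., 1986. Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

Bentkus, V., Götze, F., 1996. Optimal rates of convergence in the CLT for quadratic forms. *Annals of Probability* 24.

Cameron, A.C., Gelbach, J.B., Miller, D.L., 2011. Robust inference with multiway clustering. *Journal of Business & Economic Statistics* 29.

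Casini, A., 2024. The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. *Journal of Econometrics* 238. arXiv:2111.14590.

Chen, K., Vogelsang, T.J., 2024. Fixed-$b$ asymptotics for panel models with two-way clustering. *Journal of Econometrics* 244. arXiv:2309.08707.

Chiang, H.D., Hansen, B.E., Sasaki, Y., 2024. Standard errors for two-way clustering with serially correlated time effects. *Review of Economics and Statistics*. arXiv:2201.11304.

Davezies, L., D'Haultfœuille, X., Guyonvarch, Y., 2025. Analytic inference with two-way clustering. Preprint.

Driscoll, J.C., Kraay, A.C., 1998. Consistent covariance matrix estimation with spatially dependent panel data. *Review of Economics and Statistics* 80.

Gonçalves, S., Vogelsang, T.J., 2011. Block bootstrap HAC robust tests: The sophistication of the naive bootstrap. *Econometric Theory* 27.

Götze, F., 1979. Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50.

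Hounyo, U., Lin, J., 2026. Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Jansson, M., 2004. The error in rejection probability of simple autocorrelation robust tests. *Econometrica* 72.

Jirak, M., 2016. Berry–Esseen theorems under weak dependence. *Annals of Probability* 44.

Jochmans, K., Weidner, M., 2019. Fixed-effect regressions on network data. *Econometrica* 87.

Kiefer, N.M., Vogelsang, T.J., 2005. A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* 21.

Menzel, K., 2021. Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Miao, H., 2026. Subsampling under two-way clustering with serial correlation. arXiv:2604.27215.

Oodaira, H., Yoshihara, K., 1972. Functional central limit theorems for strictly stationary processes satisfying the strong mixing condition. *Kodai Mathematical Seminar Reports* 24.

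Rho, S., Vogelsang, T.J., 2019. Heteroskedasticity autocorrelation robust inference in time series regressions with missing data. *Econometric Theory* 35.

Rinott, Y., Rotar, V., 2003. On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. *Probability Theory and Related Fields* 126.

Scheffé, H., 1943. On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Annals of Mathematical Statistics* 14.

Sun, Y., Phillips, P.C.B., Jin, S., 2008. Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. *Econometrica* 76.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Yates, F., 1933. The analysis of replicated experiments when the field results are incomplete. *Empire Journal of Experimental Agriculture* 1.

Zhang, X., Shao, X., 2013. Fixed-smoothing asymptotics for time series. *Annals of Statistics* 41.

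## Appendix

Throughout, $|\cdot|$ is the norm of the relevant Hilbert space. Let $\mathbb H:=\mathbb R\oplus L^2[0,1]$ and $\varphi(r):=(1,1_{[r,1]})\in\mathbb H$. Then $\sum_t\varphi(t/T)\otimes z_t$ records the total and the partial sum function of $\{z_t\}$.

Let $\mathcal K$ be the symmetric bilinear form on $L^2[0,1]$ with $\mathcal K(f,f)=P(b,f)$. It is bounded by $4/b$. It is positive definite, because a compactly supported function with period $b$ is zero.

**Lemma 1.** *Let $w_{it}\in\mathbb H$ be nonrandom with $(NT)^{-1}\sum|w_{it}|^2=o(N+T)$. Suppose the means $\rho_i:=T^{-1}\sum_tw_{it}$ and $\kappa_t:=N^{-1}\sum_iw_{it}$, viewed as step functions on $[0,1]$, converge in $L^2([0,1];\mathbb H)$ to $\rho$ and $\kappa$. Under Assumption 1, $(\sqrt n/NT)\sum w_{it}\otimes\zeta_{it}=O_p(1)$ and*
$$\frac{\sqrt n}{NT}\sum_{i,t}w_{it}\otimes v_{it}\Rightarrow\sqrt\vartheta\int\rho\otimes\Lambda_a\,dW_a+\sqrt{1-\vartheta}\int\kappa\otimes\Lambda_g\,dW_g.$$

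*Proof.* The sum with $\zeta_{it}$ equals
$$\sqrt{\frac nN}\frac1{\sqrt N}\sum_i\rho_i\otimes\zeta_i^a+\sqrt{\frac nT}\frac1{\sqrt T}\sum_t\kappa_t\otimes\zeta^g_t+\frac{\sqrt n}{NT}\sum_{i,t}w_{it}\otimes\zeta^e_{it}.$$
By Assumption 1(i) and $2|\langle c_i,c_j\rangle|\le|c_i|^2+|c_j|^2$, we have $\mathrm E|\sum c_i\otimes\zeta_i^a|^2=O(\sum|c_i|^2)$ for any weights. The same holds for the other two components. The first two terms are therefore $O_p(1)$, and the third tends to zero in mean square.

Replace the weights in the first two terms by fixed step functions within $\delta$ of $\rho$ and $\kappa$. Asymptotically this changes the sum by $O(\delta)$ in $L^2$, and it changes the claimed limit by $O(\delta)$. For fixed step functions, convergence follows from Assumption 1(ii). Let $\delta\to0$. ∎

***Proof of Theorem 1***: Take $w_{it}=d_{it}\varphi(t/T)$. An operator on $L^2[0,1]$ has the same norm on $\mathbb H$-valued functions. Assumption 2 therefore gives the conditions of Lemma 1 with
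$$\rho(u)=\int D(u,s)\varphi(s)\,ds,\qquad\kappa(s)=\varphi(s)\int D(u,s)\,du.$$
The limit in the lemma is $(G(1),G)$. The lemma also gives $(NT)^{-1}\sum w_{it}\otimes Q_{it}\to_p(\pi(1),\pi)\otimes Q$. The claims for $\hat Q$ and $\hat\beta$ follow.

It also follows that $\hat S(r):=(NT)^{-1}\sum_i\sum_{t\le rT}\hat v_{it}$ satisfies $\sqrt n\hat S\Rightarrow\widetilde G$ in $L^2$, jointly with $\sqrt n(\hat\beta-\beta)$. By (2.2), $\hat\Omega_{\rm DK}=P(M/T,\hat S)$. Translation is continuous in $L^2$, so $P$ is jointly continuous and $n\hat\Omega_{\rm DK}\Rightarrow P(b,\widetilde G)$.

For the other two terms, let $z_i:=T^{-1}\sum_t\varphi(t/T)\otimes\hat v_{it}$. Then
$$z_i-\rho_i\otimes a_i=\frac1T\sum_tw_{it}\otimes(g_t+e_{it})-\frac1T\sum_tw_{it}\otimes Q_{it}(\hat\beta-\beta).$$
The first term has second moment $O(1/T)$ uniformly in $i$. Also $\mathrm E|Q_{it}|^2$ is bounded and $\hat\beta\to_p\beta$. Hence $N^{-1}\sum_i|z_i-\rho_i\otimes a_i|^2\to_p0$.

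Each of $N\hat\Omega_{\rm A}$ and $N\hat\Omega_{\rm NW}$ is the average over $i$ of a uniformly bounded quadratic form in $z_i$. For the first, the form is the outer product of the total. For the second, it is (2.1) at $M/T$, with the partial sum function continued beyond $1$ by the total. Each average therefore equals $N^{-1}\sum_iJ_ia_ia_i'+o_p(1)$, where $J_i$ is the form evaluated at $\rho_i$.

The $J_i$ are bounded. As step functions, they converge in measure to a function with integral $h_{\rm A}$ or $h_{\rm NW}$, respectively. Approximate that function by a fixed step function, using the uniform integrability of $a_ia_i'$, and apply the ergodic theorem on each step. The limits are $h_{\rm A}\Gamma_a$ and $h_{\rm NW}\Gamma_a$. Multiplying by $n/N$ completes the proof. ∎

**Lemma 2.** *Let $\bar w$ be an additive $\mathbb H$-valued array and let $\lambda>0$. There is an array $w$, with the same unit and period means as $\bar w$, such that $\sum\bar w_{it}\mathsf F[z]_{it}=\sum w_{it}z_{it}$ for all $z$, and*
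$$\sum|w_{it}|^2\le\lambda^{-1}\sum|\bar w_{it}|^2,\qquad\max|w_{it}|\le4\lambda^{-2}\max|\bar w_{it}|.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto additive arrays, and let $\mathsf D$ be multiplication by $d_{it}$. On additive arrays $\Pi\mathsf D\Pi$ has least eigenvalue $\lambda$, and $\mathsf F=(\Pi\mathsf D\Pi)^{-1}\Pi\mathsf D$.

Put $f:=(\Pi\mathsf D\Pi)^{-1}\bar w$ and $w:=\mathsf Df$. The identity follows by taking adjoints. The means agree because $\Pi w=\bar w$. The first inequality follows from $|w|^2=\langle f,\mathsf Df\rangle=\langle f,\bar w\rangle$.

For the second, let $B:=\max|\bar w_{it}|$ and write $f_{it}=f_i^1+f_t^2$ with $\sum_tf^2_t=0$. Then
$$N^{-1}\sum_i|f^1_i|^2+T^{-1}\sum_t|f^2_t|^2\le B^2/\lambda^2.$$
Applying the definition of $\lambda$ to the indicator of unit $i$ gives $T^{-1}\sum_td_{it}\ge\lambda$. Equality of the unit means now gives $\lambda|f_i^1|\le B+B/\lambda$. The same bound holds for $f^2_t$. Since $\lambda\le1$, the claim follows. ∎

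***Proof of Theorem 2***: Let $\psi^T_t:=1_{[t/T,1]}-T^{-1}\sum_s1_{[s/T,1]}$, and let $\psi(r)$ be the function $u\mapsto1\{r\le u\}-u$. Then $|\psi^T_t-\psi(t/T)|\le1/T$ and $\int\psi\,dW=\widetilde W$.

Apply Lemma 2 to $\bar w_{it}:=(1,\psi^N_i+\psi^T_t)$. The resulting weights have unit means $(1,\psi_i^N)$ and period means $(1,\psi^T_t)$. Define
$$X:=\frac{\sqrt n}{NT}\sum_{i,t}w_{it}\otimes\zeta_{it}.\tag{A.1}$$
Denote the blocks of $X$ belonging to $v_{it}$ by $(Z,Y)$, and those belonging to $Q_{it}-Q$ by $(Z_Q,Y_Q)$. Because the $\tilde v_{it}$ sum to zero, centering the indicators leaves (2.3) unchanged. Because the $w_{it}$ average to $(1,0)$, we obtain
$$\begin{gathered}\hat Q_{\rm PV}=Q+n^{-1/2}Z_Q,\qquad\sqrt n(\hat\beta_{\rm PV}-\beta)=\hat Q_{\rm PV}^{-1}Z,\\ \sqrt n\hat S_{\rm PV}=Y-n^{-1/2}Y_Q\hat Q_{\rm PV}^{-1}Z.\end{gathered}\tag{A.2}$$

Now $(NT)^{-1}\sum|w_{it}|^2=O(1/\lambda)=o(N+T)$. Lemma 1 gives $X=O_p(1)$ and $(Z,Y)\Rightarrow(B(1),\widetilde B)$, where $B:=\sqrt\vartheta\Lambda_aW_a+\sqrt{1-\vartheta}\Lambda_gW_g$ and $\widetilde B(r):=B(r)-rB(1)$. The process $B$ has the law of $\Sigma^{1/2}W_k$. The theorem follows from (A.2) and the continuity of $P$. ∎

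***Proof of Theorem 3***: Lemmas 3–5 approximate expectations of smooth functions with an error of nearly $1/n$. Lemma 6 bounds characteristic functions at high frequencies. The last step combines the two.

*Reduction to a sequence.* We may assume $\epsilon<1$. Suppose that no $p$ has the stated property. Then for each integer $p$ there is a $C_p$ such that the error exceeds $n^{-1+\epsilon}$ in configurations with arbitrarily large $n$. Choose one with $\log n\ge C_p+p$, together with a point $x$ where this happens. This gives a sequence with
$$n\to\infty,\qquad p\to\infty,\qquad C\le\log n.$$
We obtain a contradiction by showing that the error is $o(n^{-1+\epsilon})$ along any such sequence.

Write $U\prec c$ if $\|U\|_r\le n^{o(1)}c$ for each fixed $r$, uniformly in any other indices. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. If $U\prec c$, Markov's inequality and a diagonal choice give an $\omega=n^{o(1)}$ for which $\Pr(|U|>\omega c)$ is negligible. By Lemma 2, $w_{it}\prec1$.

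*Truncation.* Let $m:=\lceil n^{1/\sqrt p}\rceil=n^{o(1)}$, and replace $\zeta_{it}$ by $\mathrm E(\zeta_{it}|\mathcal F^m_{it})$. This changes $X$ negligibly in every $L^r$. By Assumption 3(iii), the autocovariances of $a_i$ and $g_t$ at lags above $2j$ are at most $2C^2j^{-p}$. Hence $\Sigma_a$ and $\Sigma_g$ also change negligibly.

We prove Lemmas 3–6 for the truncated data. By (A.2), the expectations in Lemmas 5 and 6 change negligibly on returning to the original data. From here on, $\Sigma:=(n/N)\Sigma_a+(n/T)\Sigma_g$ for the truncated data. Thus $\Sigma_a$, $\Sigma_g$ and $\Sigma^{-1}$ are $\prec1$.

Let $\mathcal C_J$ be the class of sequences of $C^J$ functions whose derivatives of orders $0,\dots,J$ are bounded by $n^{o(1)}(1+|x|)^r$ for some fixed $r$. Let $X^*$ be centered Gaussian with the covariance $\mathcal V$ of $X$.

**Lemma 3.** *(i) $X\prec1$. (ii) If $f\in\mathcal C_4$, then $\mathrm Ef(X)-\mathrm Ef(X^*)\prec n^{-1/2}$. (iii) If $f\in\mathcal C_7$ is even, this difference is $\prec n^{-1}$.*

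*Proof.* Write (A.1) as $\sum_aX_a$, where $a$ runs over cells and $X_a\prec\sqrt n/(NT)$. Call $(i,t)$ and $(j,s)$ adjacent, written $\sim$, if $|i-j|\le2m$ or $|t-s|\le2m$. Each cell is adjacent to a fraction at most $(4m+1)/n$ of all cells. Two sets of cells with no adjacent pair between them depend on disjoint innovations and are independent.

In the expansion of $\mathrm E|X|^{2r}$, a term vanishes if one of its $2r$ cells is adjacent to none of the others. The remaining tuples have at most $r$ connected components, so they form a fraction $\prec n^{-r}$ of all tuples. This proves (i).

Let $f_s(x):=\mathrm Ef(\sqrt sx+\sqrt{1-s}X^*)$ and $u(x):=\int_0^1[f_s(x)-f_s(0)]\,ds/(2s)$. Then $u$ belongs to the same class as $f$, and $u$ is even if $f$ is. Differentiation in $s$ and Gaussian integration by parts give
$$\mathrm Ef(X)-\mathrm Ef(X^*)=\mathrm E\{Du(X)[X]-D^2u(X)[\mathcal V]\}.\tag{A.3}$$

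For a set $I$ of at most three cells, let $X_{(I)}$ be the sum of $X_c$ over cells adjacent to a member of $I$. Then $X_{(I)}\prec n^{-1/2}$, and $X-X_{(I)}$ is independent of $\{X_a:a\in I\}$. In particular, $\mathrm EDu(X-X_{(a)})[X_a]=0$. Expanding this identity about $X$ and summing over $a$ gives
$$\mathrm EDu(X)[X]=\sum_a\mathrm E\Big\{D^2u(X)[X_a,X_{(a)}]-\tfrac12D^3u(X)[X_a,X_{(a)},X_{(a)}]\Big\}+O_\prec(n^{-1}).$$

We have $\mathcal V=\sum_{a\sim a'}\mathrm E(X_a\otimes X_{a'})$. Put $U_{aa'}:=X_a\otimes X_{a'}-\mathrm E(X_a\otimes X_{a'})$, and measure tensors in the norm dual to that of multilinear forms. Then $\sum_{a\sim a'}\|U_{aa'}\|\prec1$ and $\mathrm ED^2u(X-X_{(aa')})[U_{aa'}]=0$. Expanding again,
$$\sum_{a\sim a'}\mathrm ED^2u(X)[U_{aa'}]=\sum_{a\sim a'}\mathrm ED^3u(X)[U_{aa'}\otimes X_{(aa')}]+O_\prec(n^{-1}).$$

Thus (A.3) equals $\sum\mathrm ED^3u(X)[U_{aa'c}]+O_\prec(n^{-1})$. The sum is over $a\sim a'$ and $c$ adjacent to $a$ or $a'$, with
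$$U_{aa'c}:=U_{aa'}\otimes X_c-\tfrac121\{c\sim a\}X_a\otimes X_{a'}\otimes X_c,\qquad\sum\|U_{aa'c}\|\prec n^{-1/2}.$$
Removing $X_{(aa'c)}$ in the same way, we may replace each $U_{aa'c}$ by its mean at a total cost $\prec n^{-1}$. Hence, for a nonrandom tensor $U$ with $\|U\|\prec n^{-1/2}$,
$$\mathrm Ef(X)-\mathrm Ef(X^*)=\mathrm ED^3u(X)[U]+O_\prec(n^{-1}).$$
This proves (ii). Under the conditions of (iii), the function $\sqrt nD^3u(\cdot)[U]$ is odd and lies in $\mathcal C_4$. Its mean at $X^*$ is zero, and applying (ii) to it proves (iii). ∎

**Lemma 4.** *The covariance operators of $(Z,Y)$ and $(\Sigma^{1/2}W_k(1),\Sigma^{1/2}\widetilde W_k)$ differ by $O_\prec(n^{-1})$ in trace norm.*

*Proof.* The remainder $e_{it}:=v_{it}-a_i-g_t$ has mean zero given $\alpha$ and given $\eta$, so the three components are mutually uncorrelated. If $|i-j|>2m$, then $e_{it}$ and $e_{js}$ are independent given $\eta$. If $|t-s|>2m$, they are independent given $\alpha$. In both cases they are uncorrelated. The contribution of $e_{it}$ therefore has trace $\prec n/(NT)\le1/n$.

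The contribution of $g_t$ is
$$\frac nT\sum_{|j|\le2m}\Big[\frac1T\sum_{t:\,1\le t,\,t+j\le T}(1,\psi_t^T)\otimes(1,\psi^T_{t+j})\Big]\otimes\mathrm Eg_0g_j'.$$
We claim that the bracket is within $O((1+|j|)T^{-1}\log T)$ of $\int(1,\psi(r))\otimes(1,\psi(r))\,dr$ in trace norm. Since $N,T\ge n$, this claim and its counterpart for $a_i$ prove the lemma.

The vectors $(1,\psi^T_t)$ and $(1,\psi(r))$ are the images of $\varphi_t:=\varphi(t/T)$ and $\varphi(r)$ under bounded linear maps that differ by at most $1/T$. It is therefore enough to prove the claim for $\varphi$.

The triangular matrix of ones of order $L$ has singular values $\big[2\sin\frac{(2l-1)\pi}{4L+2}\big]^{-1}$, $l=1,\dots,L$, whose sum is $O(L\log L)$. Hence the operator $\mathbb R^T\to\mathbb H$ with columns $\varphi_t$ has trace norm $O(\sqrt T\log T)$. If the operator with columns $c_t$ has operator norm $\theta$, it follows that
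$$\Big\|\sum_t\varphi_t\otimes c_t\Big\|_{\rm tr}=O(\theta\sqrt T\log T).\tag{A.4}$$

For $c_t=\varphi_{t+j}-\varphi_t$ we have $\theta\le|j|/\sqrt T$. So $j$ may be replaced by $0$ within the claimed error, the omitted end terms contributing $O(|j|/T)$.

Next take $c_t=\int_{(t-1)/T}^{t/T}(\varphi(r)-\varphi_t)\,dr$. These vectors are orthogonal, so $\theta\le T^{-3/2}$. The difference $\int\varphi\otimes\varphi-T^{-1}\sum\varphi_t\otimes\varphi_t$ equals $\sum_t(\varphi_t\otimes c_t+c_t\otimes\varphi_t)$ plus a positive operator of trace at most $1/T$. A second use of (A.4) proves the claim. ∎

Define the triples of symmetric matrices
$$\hat\Theta:=(ZZ',\,n\hat\Omega_{\rm PV},\,\hat Q_{\rm PV}),\qquad
\Theta^\infty:=\big(Z^\infty Z^{\infty\prime},\,\Sigma^{1/2}P(b,\widetilde W_k)\Sigma^{1/2},\,Q\big),$$
where $Z^\infty:=\Sigma^{1/2}W_k(1)$. Set $\hat\Omega_{\rm PV}=0$ if $\hat Q_{\rm PV}$ is singular.

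**Lemma 5.** *If $H$ and its derivatives up to order seven are bounded by $B$, then $\mathrm EH(\hat\Theta)-\mathrm EH(\Theta^\infty)\prec B/n$.*

*Proof.* Take $B=1$. By Lemma 3(i), $\|\hat Q_{\rm PV}-Q\|\le1/(2C)$ outside an event of negligible probability. When this bound holds, (A.2) gives
$$\hat\Theta=\Theta_0(X)+n^{-1/2}\Theta_1(X)+O_\prec(n^{-1}).$$
Here $\Theta_0:=(ZZ',P(b,Y),Q)$ and $\Theta_1:=(0,-L-L',Z_Q)$, where $L$ has entries $\mathcal K(Y_j,(Y_QQ^{-1}Z)_l)$. The polynomial $\Theta_0$ is even and $\Theta_1$ is odd. By Taylor's theorem,
$$\mathrm EH(\hat\Theta)=\mathrm EH(\Theta_0(X))+n^{-1/2}\mathrm EDH(\Theta_0(X))[\Theta_1(X)]+O_\prec(n^{-1}).$$

The second expectation is that of an odd function, so it is $\prec n^{-1/2}$ by Lemma 3(ii). In the first, Lemma 3(iii) replaces $X$ by $X^*$ at a cost $\prec n^{-1}$.

Finally, for independent centered Gaussian elements $X_1,X_2$ with covariances $\mathcal V_1,\mathcal V_2$, interpolation gives
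$$|\mathrm Ef(X_1)-\mathrm Ef(X_2)|\le\tfrac12\|\mathcal V_1-\mathcal V_2\|_{\rm tr}\sup_{0\le s\le1}\mathrm E\|D^2f(\sqrt sX_1+\sqrt{1-s}X_2)\|.$$
Apply this to $f=H\circ\Theta_0$, which depends only on $(Z,Y)$, and use Lemma 4. ∎

Let $\mathcal Y:=(Y',n^{-1/2}\operatorname{vec}(Y_Q)')'$ and $S:=(Z,\hat Q_{\rm PV},P(b,\mathcal Y))$. Then $S\prec1$, and $S$ lies in a space of fixed dimension. By (A.2), $\hat\Theta$ is a function of $S$, since
$$n\hat\Omega_{\rm PV}=JP(b,\mathcal Y)J',\qquad J:=\big[I_k,\ -(\hat Q_{\rm PV}^{-1}Z)'\otimes I_k\big].\tag{A.5}$$
For a frequency $\xi$ dual to $S$, let $\xi_0$ be the symmetric $k\times k$ block dual to $P(b,Y)$. Put $\epsilon_1:=\epsilon/8$.

**Lemma 6.** *If $n^{\epsilon_1}\le\tau\le n^{1-\epsilon_1}$, $|\xi|\prec\tau$ and $\tau\prec|\operatorname{tr}(\xi_0\Sigma)|$, then $\mathrm E\exp(\mathrm i\xi\cdot S)$ is negligible.*

*Proof. Step 1: choosing a dimension.* One of $(n/T)|\operatorname{tr}\xi_0\Sigma_g|$ and $(n/N)|\operatorname{tr}\xi_0\Sigma_a|$ is at least $n^{-o(1)}\tau$. The model and the weights treat units and periods symmetrically, so we may assume it is the first. Since $|\operatorname{tr}\xi_0\Sigma_g|\prec\tau$, we have $T=n^{1+o(1)}$.

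Let $\delta:=\epsilon_1/7$, and put
$$\ell:=\lceil n^{3\delta}\rceil,\qquad\gamma:=2n\ell\tau/T^2,\qquad\nu:=\lfloor n^\delta/\gamma\rfloor.$$
Then $n^{5\delta}\prec\nu\prec n^{1-9\delta}$ and $\nu\gamma/n^\delta\to1$.

*Step 2: blocks.* Fix an integer $d$ and distinct points $r_1,\dots,r_d$ in $(0,1)$. The $\psi(r_j)$ are linearly independent, so their Gram matrix under $\mathcal K$ is nonsingular. By continuity, there are points $s_l$ close to $r_l$ such that all $2d$ points are distinct and the matrix $\mathsf K_{jl}:=\mathcal K(\psi(r_j),\psi(s_l))$ is nonsingular.

Starting at each date $[r_jT]$ and $[s_lT]$, place a group of $\nu$ blocks of $\ell$ dates, with gaps of $2m$ dates between blocks. A group spans $\prec n^{1-6\delta}$ dates, so the groups are eventually far apart. Each $\zeta_{it}$ then depends on the $\eta$'s of at most one block. Index the blocks at the $r_j$ by $I$ and those at the $s_l$ by $I'$.

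Take an independent copy of the $\eta$'s in every block, and mark with a star the quantities computed from the copy. Let
$$\Delta_I:=\ell^{-1/2}\sum_{t:\,[t-m,t+m]\subset I}(g_t-g_t^*),$$
and define $\Delta_{I'}$ likewise. These vectors are i.i.d., symmetric and $\prec1$. Their variance is $\Xi=2\Sigma_g+O_\prec(1/\ell)$.

Given $\eta$, the variables $v_{it}-g_t$ are centered and $2m$-dependent in $i$. Therefore
$$N^{-1}\sum_iw_{it}\otimes v_{it}=(1,\psi_t^T)\otimes g_t+O_\prec(n^{-1/2}).$$
For a block $I$ in group $j$, the value of $\mathcal Y$ minus its value with the copy in $I$ is thus
$$\frac{\sqrt{n\ell}}T\Big[(\psi(r_j)\otimes\Delta_I,\,0)+O_\prec(n^{-3\delta/2})\Big].\tag{A.6}$$
The remainder has three sources:

- the at most $4m$ dates near the ends of $I$ contribute $\prec\ell^{-1/2}$;
- the error in the preceding display and the coordinates $n^{-1/2}Y_Q$ contribute $\prec(\ell/n)^{1/2}$;
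- replacing $\psi^T_t$ by $\psi(r_j)$ contributes $\prec(\ell n^{-6\delta})^{1/2}$.

The same expansion holds for the blocks $I'$.

*Step 3: symmetrization.* Condition on $\alpha$, $\varepsilon$ and the $\eta$'s outside the blocks. Write $\xi\cdot S=\Phi(\mathbf u,\mathbf v)$, where $\mathbf u$ and $\mathbf v$ collect the $\eta$'s of the two families of blocks. Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality to remove the conditioning, give
$$|\mathrm Ee^{\mathrm i\xi\cdot S}|^4\le\mathrm E\exp\big\{\mathrm i[\Phi(\mathbf u,\mathbf v)-\Phi(\mathbf u^*,\mathbf v)-\Phi(\mathbf u,\mathbf v^*)+\Phi(\mathbf u^*,\mathbf v^*)]\big\}.\tag{A.7}$$

The vector $X$ is additive over blocks. Hence $Z$ and $\hat Q_{\rm PV}$ cancel from the double difference, and only the cross terms of $P(b,\mathcal Y)$ remain. By (A.6), the double difference is $\sum_{I,I'}B_{II'}$, where, for $I$ in group $j$ and $I'$ in group $l$,
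$$B_{II'}=\gamma\,\mathsf K_{jl}\langle\Delta_I,(\xi_0/\tau)\Delta_{I'}\rangle+R_{II'},\qquad R_{II'}\prec\gamma n^{-3\delta/2}.$$

Exchanging the $\eta$'s of $I$ with their copy changes the signs of $B_{II'}$ and $R_{II'}$. Given everything except $(\mathbf u,\mathbf u^*)$, these variables are therefore independent over $I$ and symmetric. Khintchine's inequality gives
$$B_{I'}:=\sum_IB_{II'}\prec\sqrt\nu\gamma,\qquad R_{I'}:=\sum_IR_{II'}\prec\sqrt\nu\gamma n^{-3\delta/2}.\tag{A.8}$$
Let $A_j$ be the sum of the $\Delta_I$ in group $j$, and put $\theta_l:=\gamma(\xi_0/\tau)\sum_j\mathsf K_{jl}A_j$. Then $B_{I'}=\theta_l'\Delta_{I'}+R_{I'}$.

*Step 4: decay.* Let $\mathrm E_2$ denote integration over $(\mathbf v,\mathbf v^*)$ only. Under $\mathrm E_2$ the $B_{I'}$ are independent, and each is a difference of two i.i.d. variables. Thus
$$0\le\mathrm E_2e^{\mathrm iB_{I'}}\le\exp\big(-\tfrac12\mathrm E_2B_{I'}^2+\tfrac1{24}\mathrm E_2B_{I'}^4\big),\qquad
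\mathrm E_2B_{I'}^2\ge\tfrac12\theta_l'\Xi\theta_l-\mathrm E_2R_{I'}^2.$$
By (A.8),
$$\sum_{I'}\mathrm E_2B_{I'}^4\prec n^{4\delta}/\nu\prec n^{-\delta},\qquad\sum_{I'}\mathrm E_2R_{I'}^2\prec n^{-\delta}.$$
Both sums are at most one outside an event of negligible probability. Up to a negligible term, (A.7) is therefore at most
$$3\,\mathrm E\exp\Big(-\frac\nu4\sum_l\theta_l'\Xi\theta_l\Big).\tag{A.9}$$

By Step 1, $|\operatorname{tr}\xi_0\Xi|\ge n^{-o(1)}\tau$. So $\Xi^{1/2}\xi_0\Xi^{1/2}$ has a unit eigenvector $\mathsf e$ whose eigenvalue has modulus at least $n^{-o(1)}\tau$. Put $\mathsf f:=\xi_0\Xi^{1/2}\mathsf e/\tau$. Then $\mathsf f\prec1$ and $\operatorname{Var}(\mathsf f'\Delta_I)\ge n^{-o(1)}$. Since $\mathsf K$ is nonsingular, for some $c_d>0$,
$$\sum_l\theta_l'\Xi\theta_l\ge\sum_l(\mathsf e'\Xi^{1/2}\theta_l)^2\ge c_d\gamma^2\max_j(\mathsf f'A_j)^2.$$

If $\max_j|\mathsf f'A_j|\ge\sqrt\nu\,n^{-\delta/2}$, the exponential in (A.9) is at most $\exp(-c_dn^\delta/8)$ for large $n$. The $A_j$ are independent sums of $\nu$ i.i.d. vectors. By the Berry–Esseen theorem, the complementary event has probability
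$$\prec(n^{-\delta/2}+\nu^{-1/2})^d\prec n^{-d\delta/2}.$$
Since $d$ is arbitrary, the lemma follows. ∎

*Localization.* For a triple $\Theta=(A,V,Q)$, let
$$W(\Theta):=\operatorname{tr}\big[(RQ^{-1}VQ^{-1}R')^{-1}RQ^{-1}AQ^{-1}R'\big],\qquad F:=W/x-1.$$
Then $W(\hat\Theta)=W_{\rm PV}$, and $W(\Theta^\infty)$ has the law of $W^\infty$.

Diagonalizing $\mathcal K$ with respect to the covariance of the bridge gives $P(b,\widetilde W_k)=\sum_j\lambda_jz_jz_j'$. Here the $z_j$ are i.i.d. $N(0,I_k)$ and infinitely many $\lambda_j$ are positive. This matrix dominates a positive multiple of a Wishart matrix with any given degrees of freedom. Its inverse therefore has moments of all orders.

Consequently there is an $\omega=n^{o(1)}$ such that, outside an event of negligible probability, $\Theta^\infty$ lies in
$$\{|\Theta|\le\omega,\ \lambda_{\min}(V)\ge1/\omega,\ \lambda_{\min}(Q)\ge1/\omega\}.$$
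By mollification, choose a smooth $\chi$ with values in $[0,1]$ that equals one on this set, vanishes outside its $1/(2\omega)$-neighborhood, and has derivatives $\prec1$. On the support of $\chi$, the derivatives of $F$ are $\prec1$ because $x\ge1/C$.

Let $\chi_1$ be a fixed smooth function with values in $[0,1]$, equal to one on $[-\frac14,\frac14]$ and zero outside $[-\frac12,\frac12]$. Write
$$1\{F\le0\}=(1-\chi)1\{F\le0\}+\chi\,(1-\chi_1(F))1\{F\le0\}+\chi\,\chi_1(F)1\{F\le0\}.$$
The first term has expectation $\prec n^{-1}$ at both $\hat\Theta$ and $\Theta^\infty$, by Lemma 5 applied to $1-\chi$. The second term is smooth, so its two expectations differ by $O_\prec(n^{-1})$.

For the third term, define the measure $\mu(\cdot):=\mathrm E[\chi\chi_1(F)1\{F\in\cdot\}]$ at $\hat\Theta$, and define $\mu_\infty$ likewise at $\Theta^\infty$. Let $\hat\mu$ and $\hat\mu_\infty$ be their Fourier transforms. Lemma 5 gives
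$$\hat\mu(\tau)-\hat\mu_\infty(\tau)\prec n^{-1+7\epsilon_1}\qquad\text{for }|\tau|\le n^{\epsilon_1}.\tag{A.10}$$

*High frequencies in the limit.* The vector $Z^\infty$ is independent of $\widetilde W_k$, and its density has derivatives $\prec1$. With $A=ZZ'$, we have $Z\cdot\nabla_ZF=2(F+1)\ge1$ on the support of $\chi\chi_1(F)$. Repeated integration by parts along this vector field gives
$$\hat\mu_\infty(\tau)\prec(1+|\tau|)^{-j}\qquad\text{for every }j.\tag{A.11}$$
In particular, $\mu_\infty$ has a density that is $\prec1$.

*High frequencies in the sample.* Let $n^{\epsilon_1}\le\tau\le n^{1-\epsilon_1}$, and regard $F$ and $\chi$ as functions of the value $s$ of $S$. Let $a(s)$ be $\chi\chi_1(F)$ multiplied by a smooth cutoff to a ball of radius $n^{o(1)}$. Since $S\prec1$, the ball can be chosen so that $\hat\mu(\tau)$ differs negligibly from
$$\mathrm E\,a(S)e^{\mathrm i\tau F(S)}=(2\pi)^{-\dim S}\int\mathcal I(\xi)\,\mathrm Ee^{\mathrm i\xi\cdot S}\,d\xi,\qquad\mathcal I(\xi):=\int a(s)e^{\mathrm i(\tau F(s)-\xi\cdot s)}ds.$$

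Let $\partial$ be the derivative in the direction that adds $\Sigma$ to the block $P(b,Y)$. By (A.5), this direction adds $\Sigma$ to $V$ and leaves $Z$ and $Q$ fixed. With $z:=Q^{-1}R'(RQ^{-1}VQ^{-1}R')^{-1}RQ^{-1}Z$, we have
$$W=z'Vz,\qquad\partial W=-z'\Sigma z.$$
On the support of $a$, $W/x\ge\frac12$, so $|\partial F|\ge\lambda_{\min}(\Sigma)/(2\|V\|)$. Hence there is an $\omega_1=n^{o(1)}$ with $|\nabla F|\le\omega_1/2$ and $|\partial F|\ge2/\omega_1$ on that support. Split the frequencies into three regions.

1. If $|\xi|>\omega_1\tau$, the derivative of the phase in the direction of $\xi$ has modulus at least $|\xi|/2$. Integration by parts gives $\mathcal I(\xi)\prec|\xi|^{-j}$ for every $j$.
2. If $|\xi|\le\omega_1\tau$ and $|\operatorname{tr}\xi_0\Sigma|<\tau/\omega_1$, the derivative $\partial$ of the phase has modulus at least $\tau/\omega_1$. Integration by parts gives $\mathcal I(\xi)\prec\tau^{-j}$ for every $j$.
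3. For all other $\xi$, we have $\mathcal I(\xi)\prec1$ and Lemma 6 applies.

The last two regions have volume bounded by a power of $n$. Therefore
$$\hat\mu(\tau)\text{ is negligible, uniformly for }n^{\epsilon_1}\le|\tau|\le n^{1-\epsilon_1}.\tag{A.12}$$

*Inversion.* Let $\varsigma:=n^{-1+2\epsilon_1}$. Let $h_\pm$ be the convolution of $1_{[-1,\pm\varsigma]}$ with a fixed smooth density rescaled to have support $[-\varsigma,\varsigma]$. On $[-\frac12,\frac12]$ we have $h_-\le1_{(-\infty,0]}\le h_+$, and the two bounds differ only on $[-2\varsigma,2\varsigma]$. That interval has $\mu_\infty$-measure $\prec\varsigma$.

The Fourier transforms of $h_\pm$ are $O((1+|\tau|)^{-1}(1+\varsigma|\tau|)^{-j})$ for every $j$. Frequencies above $n^{1-\epsilon_1}$ therefore contribute negligibly to $\int h_\pm\,d(\mu-\mu_\infty)$. By (A.10)–(A.12), the other frequencies contribute $O_\prec(n^{-1+7\epsilon_1})$. Combining the three terms,
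$$\Pr(W_{\rm PV}\le x)-\Pr(W^\infty\le x)\prec n^{-1+7\epsilon/8}.$$
This is $o(n^{-1+\epsilon})$, which is the required contradiction. ∎

***Proof of Theorem 4***: (a) The grand mean, the centered period means and the centered unit means are independent Gaussian vectors. The grand mean has variance $(1+\sigma^2/N)/N$. The other two are distributed as centered i.i.d. samples with variances $1+\sigma^2/N$ and $\sigma^2/N$. Since $N=T$, (2.3) adds these samples term by term. The statistic at $\sigma$ thus has the law of the statistic at zero multiplied by $(N+\sigma^2)/(N+2\sigma^2)$.

Let $F_\sigma$ be its distribution function and let $\kappa:=(N+2)/(N+1)$. Then $F_1(x)=F_0(\kappa x)$, so
$$\int_1^2[F_1(x)-F_0(x)]\frac{dx}x=\Big(\int_2^{2\kappa}-\int_1^\kappa\Big)F_0(x)\frac{dx}x\ge[F_0(2)-F_0(\kappa)]\log\kappa.$$
By (4.1), the last bracket converges to $\Pr(1<W^\infty\le2)>0$. Hence $\sup_{[1,2]}|F_1-F_0|$ is at least a constant multiple of $1/N$. The triangle inequality proves (a).

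(b) By invariance, $\hat p$ is a function of $\sum_i\alpha_i$. We may assume the supremum is below $0.01$. Then, by Chebyshev's inequality,
$$\Pr(0.01<\hat p\le0.1)>0.07>\tfrac1{16}\ge\Pr\Big(\Big|\sum_i\alpha_i\Big|>4\sqrt N\Big).$$
So some attainable value of $\sum_i\alpha_i$ in $[-4\sqrt N,4\sqrt N]$ gives $\hat p\in(0.01,0.1]$. By Stirling's formula, this value has probability at least $2c/\sqrt N$ for an absolute constant $c>0$. The distribution function of $\hat p$ has a jump of at least that size in $(0.01,0.1]$. Its distance from the continuous function $\varrho\mapsto\varrho$ is at least half the jump. ∎
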